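# The Price of a Source-Independent Quantizer in Variable-Length Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the overflow and excess distortion criteria, an optimal variable-length lossy code is a quantizer followed by a lossless code, and both stages depend on the source. This paper determines the worst-case rate loss, or *price*, of fixing the quantizer before the source is known. The worst case is over all distributions of the source block. The quantizer must always meet the distortion level, and the code may be granted an extra overflow probability $\eta$. For finite alphabets, we prove a one-shot bound: if the three probability tolerances sum to less than $1/2$, the price with deterministic quantizers is at most twice the price with stochastic ones, plus a constant. For normalized additive distortion measures on finite alphabets, we give single-letter formulas for both prices at every exponent of $\eta$. For squared error and constant $\eta>0$, the prices are asymptotically one bit and half a bit per sample. The advantage of stochastic quantizers vanishes exactly when the exponent of $\eta$ reaches $\frac12\log_2\frac43$. No shared randomness is used.

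## I. Introduction

Variable-length lossless compression has a simple optimal code. List the symbols in decreasing order of probability and give the $i$-th symbol the $i$-th shortest binary string, of length $\lfloor\log i\rfloor$. This *ranking code* minimizes the overflow probability at every threshold [2]. The source enters only through the order of the list.

Saito, Yagi and Matsushima [1] studied the lossy problem in which the distortion may exceed $D$ with probability $\epsilon$, and the length may exceed a threshold with probability $\delta$. They found that the optimal threshold is within one bit of

$$G^\delta_{D,\epsilon}(X)=\inf_{P_{Y|X}:\ \Pr\{d(X,Y)>D\}\le\epsilon}H^\delta(Y),\tag{1}$$

where $H^\delta$ is the smooth max entropy. Formula (1) describes a quantizer $P_{Y|X}$ followed by the ranking code for its output. Now both stages depend on the source. Yet a quantizer is often built first, and its output is compressed later with whatever model has become available. This leads to the following question:

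> ($\diamondsuit$) *What is lost if the quantizer is chosen before the source, so that only the lossless stage depends on the source?*

### A. Contributions

The first contribution is a one-shot comparison for finite alphabets. If the probability tolerances sum to less than $1/2$, randomizing the quantizer reduces the price by at most a factor of two, up to an additive constant (Theorem 2). Neither the factor two nor the threshold $1/2$ can be improved.

The second, and main, contribution is a single-letter answer to ($\diamondsuit$) for normalized additive distortion measures on finite alphabets (Theorem 3). When the source is known, stochastic and deterministic encoders have the same rate up to $O(1/n)$ [1]. Here they can differ in the first-order term. The formula covers every exponent of the extra overflow probability, and it identifies all cases of zero price.

The third contribution is the evaluation of the price for difference distortion measures on finite abelian groups and for squared error (Theorems 4 and 5). The limits obtained for constant $\eta>0$ also hold under the output entropy criterion (Corollary 2).

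### B. Related Works

Ziv [3] showed that a dithered uniform quantizer with entropy coding is within $0.754$ bit per sample of the best quantizer, for every source under mean squared error. Zamir and Feder [4] extended this to lattices, for which the bound approaches half a bit. For other difference distortion measures, the corresponding bound is a minimax capacity [5], [6], which is the quantity $\psi_0$ in Section V. These are achievability results for expected distortion, with randomness shared by the encoder and decoder. The present study differs in three ways:

1. It proves matching converses over all quantizers that always meet the distortion level.
2. It uses no shared randomness, and it separates stochastic from deterministic quantizers.
3. It treats distortion measures without group structure, and all overflow exponents.

The loss can be much smaller on restricted classes, such as smooth densities at high resolution [7] or memoryless sources [8]. Universality over the distortion measure is studied in [9]. Vander Woude *et al.* [10] bounded from below the number of cells of a partition of $\mathbb R^n$ that some ball must meet. The deterministic lower bound in Theorem 5 is essentially their result.

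Several ideas below have known origins. The quantity $\min I(X;Y|Z)$ is Steinberg's common reconstruction rate [11]. The quantity $\psi_\infty$ resembles the entropic magnification ratio of Lau and Nair [12]. Replacing shared randomness by a small private sample follows Ahlswede [13] and Newman [14]. Theorem 2 was suggested by Ruzsa's triangle inequality (see [15]), and random periodic coverings go back to Rogers [16].

### C. Organization of the Paper

Section II states the one-shot results, and Section III completes their proofs. Section IV gives the formula for blocklength $n$. Section V treats examples, and Section VI concludes. The longer asymptotic proofs are in the appendices.

## II. One-Shot Coding Theorem

### A. Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be finite, let $d:\mathcal X\times\mathcal Y\to[0,\infty)$, and let $D\ge0$. We assume that the balls
$$B(y)=\{x:d(x,y)\le D\}$$
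cover $\mathcal X$. Logarithms are binary, and
$$H^\theta(Y)=\min\{\log|S|:\Pr\{Y\in S\}\ge1-\theta\}.$$
We write $PW$ for the output distribution of a channel $W$ with input distribution $P$. Fix $\epsilon,\delta,\eta\ge0$, put $\tau=\epsilon+\delta$, and assume $\tau+\eta<1$.

**Definition 1.** A *quantizer* is a channel $W$ from $\mathcal X$ to $\mathcal Y$ such that $W(y|x)>0$ implies $x\in B(y)$. It is *deterministic* if it is given by a map $q:\mathcal X\to\mathcal Y$.

Once the source is known, apply the ranking code to the output $Y$ of $W$. If $Y$ is not among its $2^{H^{\tau+\eta}(Y)}$ most probable values, send the empty string instead with probability $\epsilon/(\tau+\eta)$, taken as zero if $\epsilon=0$. The resulting code has excess distortion probability at most $\epsilon$. Its length exceeds $H^{\tau+\eta}(Y)$ with probability at most $\delta+\eta$.

**Definition 2.** The *price* of $W$ is
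$$\Delta(W)=\sup_{P_X}\left\{H^{\tau+\eta}(Y)-G^\delta_{D,\epsilon}(X)\right\}.$$
Its infimum over all quantizers is $\Delta^*$, and its infimum over deterministic quantizers is $\tilde\Delta$.

**Lemma 1.** $2^{G^\delta_{D,\epsilon}(X)}$ is the least number of balls whose union has probability at least $1-\tau$.

*Proof:* See Section III-A. ∎

**Remark 1.** Appendix B of [1] asserts that the first $j$ greedily chosen balls cover the largest possible probability. This fails for the distribution $(0.2,0.3,0.3,0.2)$ with balls $\{1,2\},\{2,3\},\{3,4\}$ and $j=2$. The characterization of the optimal threshold by (1) remains valid, since the ranking code can be applied to the channel constructed in Section III-A. We do not use the greedy code.

### B. Local Quantizers

**Definition 3.** A quantizer is *$(L,\eta)$-local* if for every $z\in\mathcal Y$ there is a set $S_z$ with $|S_z|\le L$ and $W(S_z|x)\ge1-\eta$ for all $x\in B(z)$.

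The next two lemmas are the achievability and converse tools.

**Lemma 2.** An $(L,\eta)$-local quantizer has $\Delta(W)\le\log L$.

*Proof:* Let $C$ be the set of centers of an optimal cover in Lemma 1. The set $\bigcup_{z\in C}S_z$ has at most $L|C|$ elements. It contains $Y$ with probability at least $(1-\tau)(1-\eta)\ge1-\tau-\eta$. ∎

**Lemma 3.** Let $L=2^{\Delta(W)}$, and let $P'$ be a distribution supported in a ball. For every distribution $Q$ on $\mathcal X$, some set $S$ with $|S|\le L$ satisfies
$$(1-\tau)\,P'W(S^c)\le\eta+\tau\,QW(S).\tag{2}$$
In particular, some set $S$ with $|S|\le L$ satisfies
$$P'W(S)\ge1-\tau-\eta.\tag{3}$$

*Proof:* By Lemma 1, the source $(1-\tau)P'+\tau Q$ has $G^\delta_{D,\epsilon}=0$. Hence its output lies in a set of size at most $L$ with probability at least $1-\tau-\eta$. This is (2), and $Q=P'$ gives (3). ∎

### C. One-Shot Coding Theorem for Deterministic Quantizers

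Let $K=\min_q\max_z|q(B(z))|$, where $q$ ranges over deterministic quantizers.

**Theorem 1.** $\ \log K+\log(1-\tau-\eta)\le\tilde\Delta\le\log K$.

*Proof:* An optimal $q$ is $(K,0)$-local, so Lemma 2 gives the upper bound. For any $q$, some ball contains $K$ points with distinct images. Apply (3) to the uniform distribution on these points. ∎

### D. One-Shot Coding Theorem for Stochastic Quantizers

**Theorem 2.** If $\tau+\eta<1/2$, then
$$\Delta^*\le\tilde\Delta\le2\Delta^*+\log\frac1{1-2(\tau+\eta)}.$$

*Proof:* See Section III-B. ∎

**Remark 2.** No such bound holds for $\tau=0$ and $\eta=1/2$. Let $\mathcal X$ and $\mathcal Y$ be the edges and vertices of the complete graph on $k$ vertices, and let $B(y)$ consist of the edges at $y$. Choosing a random endpoint is $(1,1/2)$-local, so $\Delta^*=0$. A deterministic quantizer orients the edges, and some vertex has at least $(k-1)/2$ out-neighbors. Thus $K\ge(k-1)/2$, and $\tilde\Delta$ is unbounded in $k$.

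## III. Proofs of One-Shot Results

### A. Proof of Lemma 1

Suppose that $P_{Y|X}$ is feasible in (1) and $\Pr\{Y\in S\}\ge1-\delta$. Then $\Pr\{Y\in S,\ X\in B(Y)\}\ge1-\tau$, so the balls centered in $S$ cover probability at least $1-\tau$.

Conversely, let the balls centered in $S$ cover probability at least $1-\tau$. Map each covered symbol to a center in $S$ that covers it. Map an uncovered symbol to a fixed element of $S$ with probability $\epsilon/\tau$ (zero if $\epsilon=0$), and otherwise to any center that covers it. Then $\Pr\{d(X,Y)>D\}\le\epsilon$ and $\Pr\{Y\notin S\}\le\delta$. ∎

### B. Proof of Theorem 2

The first inequality is immediate. For the second, let $W$ be any quantizer, and put $L=2^{\Delta(W)}$ and $\theta=\tau+\eta$.

For each nonempty ball $B(z)$, consider the following finite game. One player chooses $x\in B(z)$, the other chooses $S$ with $|S|\le L$, and the payoff to the latter is $W(S|x)$. By (3), the value is at least $1-\theta$. Let $\sigma_z(y)\in[0,1]$ be the probability that $y\in S$ under an optimal mixed strategy. Then
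$$\sum_y\sigma_z(y)\le L,\qquad\sum_yW(y|x)\sigma_z(y)\ge1-\theta\quad(x\in B(z)).\tag{4}$$
For empty balls, put $\sigma_z=0$.

Fix $x$, and draw $Y,Y'$ independently from $W(\cdot|x)$. Since $x\in B(Y')$, (4) gives $\mathbb E[\sigma_{Y'}(Y)]\ge1-\theta$. Hence some $q(x)$ in the support of $W(\cdot|x)$ satisfies
$$\mathbb E[\sigma_{Y'}(q(x))]\ge1-\theta.$$
This defines a deterministic quantizer $q$.

Now let $x\in B(z)$. By (4), also $\mathbb E[\sigma_z(Y')]\ge1-\theta$. Since $ab\ge a+b-1$ on $[0,1]^2$,
$$\sum_{y'}\sigma_z(y')\,\sigma_{y'}(q(x))\ \ge\ \mathbb E[\sigma_z(Y')\,\sigma_{Y'}(q(x))]\ \ge\ 1-2\theta.$$
Summing over the distinct values of $q(x)$ gives
$$(1-2\theta)\,|q(B(z))|\le\sum_{y'}\sigma_z(y')\sum_y\sigma_{y'}(y)\le L^2.$$
Thus $K\le L^2/(1-2\theta)$, and Theorem 1 completes the proof. ∎

## IV. General Coding Theorem

### A. Problem Formulation

At blocklength $n$, the alphabets are $\mathcal X^n$ and $\mathcal Y^n$, and
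$$B(y^n)=\Big\{x^n:\sum_id(x_i,y_i)\le nD\Big\}.$$
We assume that $d$ is *normalized*: every $x$ has a reproduction $\zeta(x)$ with $d(x,\zeta(x))=0$. The supremum in Definition 2 is over all distributions on $\mathcal X^n$.

We fix $\tau\in[0,1)$ and take extra overflow probabilities $\eta_n\ge0$ such that
$$\sup_n\eta_n<1-\tau,\qquad-\frac1n\log\eta_n\to E\in[0,\infty].\tag{5}$$
A positive constant $\eta_n$ has $E=0$, and $\eta_n=0$ has $E=\infty$. The resulting prices are denoted by $\Delta_n^*$ and $\tilde\Delta_n$.

**Definition 4.** For $s\in[0,\infty]$, with $Z$ taking values in $\mathcal Y$, let
$$\phi_s(P_{XY})=\max_{\substack{P_{Z|XY}:\ \mathbb E d(X,Z)\le D,\\ I(Y;Z|X)\le s}}\{I(X;Y)-I(Y;Z)\},$$
$$\rho_s(P)=\inf_{P_{Y|X}:\ \mathbb E d(X,Y)\le D}\phi_s(P\times P_{Y|X}).$$

Here $Y$ represents the output of the fixed quantizer, and $Z$ represents a reproduction that a source-dependent code could have used. We need four properties.

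- **(P1)** $\phi_s$ is nondecreasing in $s$, and $0\le\phi_s\le I(X;Y)$. For the lower bound, take $Z=\zeta(X)$. Hence $\rho_s(P)\le R(P,D)$, the rate-distortion function.
- **(P2)** $\rho_s\ge(s/E)\rho_E$ for $0<s<E<\infty$. Indeed, $I(Y;Z)$ and $I(Y;Z|X)$ are convex in $P_{Z|XY}$, so we may mix a maximizer for $\phi_E$ with $Z=\zeta(X)$.
- **(P3)** $\phi_s(P_{XY})$ is jointly upper semicontinuous in $(s,P_{XY})$. It maximizes a continuous function of $P_{XYZ}$ under closed constraints.
- **(P4)** At $s=0$, the chain $Y-X-Z$ is Markov and the objective equals $I(X;Y|Z)$. This is convex in $P_{Y|X}$ and concave in $P_{Z|X}$. By the minimax theorem, with both channels subject to the distortion constraint,
$$\rho_0(P)=\min_{P_{Y|X}}\max_{P_{Z|X}}I(X;Y|Z)=\max_{P_{Z|X}}\min_{P_{Y|X}}I(X;Y|Z).\tag{6}$$

### B. General Coding Theorem for Stochastic and Deterministic Quantizers

**Theorem 3.** For finite alphabets, a normalized additive distortion measure, any $D\ge0$, and tolerances satisfying (5),
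$$\lim_{n\to\infty}\frac{\tilde\Delta_n}n=\sup_P\rho_\infty(P),\qquad
\lim_{n\to\infty}\frac{\Delta_n^*}n=\sup_P\min\{\rho_\infty(P),\ E+\rho_E(P)\}.$$

*Proof:* See Appendices A and B. ∎

**Remark 3.** The two terms in the minimum correspond to two ways of quantizing a type class. One is deterministic. The other spreads each input over about $2^{nE}$ codewords. Spreading costs rate $E$, but it lets the lossless stage ignore triples $(x^n,y^n,z^n)$ whose joint type has $I(Y;Z|X)>E$.

Write $\tilde\rho=\sup_P\rho_\infty(P)$ and $\rho^*=\sup_P\rho_0(P)$. These are the two prices per letter when $E=0$.

**Corollary 1.** Under the assumptions of Theorem 3, $\rho^*\le\tilde\rho\le2\rho^*$. Moreover:

1. For $D>0$, both vanish if and only if $D\ge\max_P\min_y\mathbb E_Pd(X,y)$.
2. For $D=0$, both vanish if and only if distinct inclusion-maximal balls in $\mathcal X$ are disjoint.

*Proof:* The inequalities follow from Theorems 2 and 3 with $\tau=0$ and $\eta_n=1/4$. If $\rho_0(P)=0$, then by (6) some feasible $P_{Y|X}$ has $I(X;Y|Z)=0$ for every feasible $P_{Z|X}$.

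For $D>0$, let $Z$ be a fixed letter with small positive probability, and $\zeta(X)$ otherwise. Conditioning on that letter shows that the rows of $P_{Y|X}$ agree on the support of $P$. Hence $\min_y\mathbb E_Pd(X,y)\le D$. The reverse implication follows from (P1).

For $D=0$, take $P$ of full support and $Z$ uniform on $\{z:X\in B(z)\}$. Then the rows of $P_{Y|X}$ agree on each ball. If two maximal balls intersect, the rows agree on their union. Any $y$ in the support of this common row covers the union, so the two balls coincide. Conversely, suppose the maximal balls are disjoint. Let $Y$ be a fixed center of the maximal ball containing $X$. Then $Y$ is a function of every feasible $Z$, so $I(X;Y|Z)=0$. ∎

Thus the price per letter is zero only if every source has rate zero, or if the problem amounts to lossless coding of a function of $X$.

## V. Examples of the General Coding Theorem

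### A. Difference Distortion Measures

Let $\mathcal X=\mathcal Y$ be a finite abelian group, and let $d(x,y)=\omega(y-x)$ with $\omega\ge0$ and $\omega(0)=0$. Define
$$\psi_s=\inf_{P_N:\ \mathbb E\omega(N)\le D}\ \max_{\substack{P_{N'|N}:\ \mathbb E\omega(N')\le D,\\ I(N;N')\le s}}\{H(N-N')-H(N)\}.$$

**Theorem 4.** In this setting, under (5), $\tilde\Delta_n/n\to\psi_\infty$ and $\Delta_n^*/n\to\min\{\psi_\infty,E+\psi_E\}$.

*Proof:* It suffices to show that $\rho_s(P)\le\psi_s$, with equality for uniform $P$.

Take $Y=X+N$ with $N$ independent of $X$. For a feasible $Z$, put $N'=Z-X$. Then $I(N;N')\le I(N;X,Z)=I(Y;Z|X)\le s$, and
$$I(X;Y)-I(Y;Z)=H(Y|Z)-H(N)\le H(N-N')-H(N).$$

Now let $X$ be uniform and let $Y$ be any feasible reproduction. Put $N=Y-X$, generate a maximizing $N'$ from $N$ alone, and set $Z=X+N'$. Then $I(Y;Z|X)\le I(N;N')\le s$. Since $H(X)\ge H(Z)$,
$$I(X;Y)-I(Y;Z)\ge H(N-N'|Y)-H(N|Y)\ge H(N-N')-H(N).$$
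The last step is the data processing inequality $I(N-N';Y)\le I(N;Y)$. ∎

**Binary Hamming distortion.** Let $D\le1/2$, and let $h$ be the binary entropy function. If $\Pr\{N=1\}=a\le D$, the inner maximum is $h(a+D-2aD)-h(a)$ for $s=0$, and $h(\min\{a+D,\frac12\})-h(a)$ for $s=\infty$. Both are nonincreasing in $a$, by data processing and concavity respectively. Hence
$$\rho^*=h(2D(1-D))-h(D),\qquad\tilde\rho=h(\min\{2D,\tfrac12\})-h(D).$$
These differ for every $D\in(0,1/2)$.

**Sharpness of the factor two.** Consider Hamming distortion on $k$ letters with $D=1/2$. Let $N$ be zero with probability $1/2$ and uniform otherwise. Then $H(N)\ge\frac12\log k$. Every independent feasible $N'$ has $\Pr\{N=N'\}\ge1/4$, so $\rho^*\le\frac14\log k+1$.

On the other hand, every feasible $N$ can be coupled with a fair bit $J$ so that $N=0$ when $J=1$. Let $N'$ be uniform when $J=1$ and zero otherwise. Then
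$$H(N-N')\ge\tfrac12\log k+H(N|J)\ge\tfrac12\log k+H(N)-1.$$
Thus $\tilde\rho\ge\frac12\log k-1$, and $\tilde\rho/\rho^*\to2$ as $k\to\infty$.

### B. Squared Error

Let both block alphabets be $\mathbb R^n$, with $B(y)=\{x:\|x-y\|^2\le nD\}$ and $D>0$. Quantizers are Borel kernels with a countable output set. Sources are Borel probability measures for which (1) is finite. Lemmas 1–3 hold with the same proofs.

**Theorem 5.** For squared error, under (5),
$$\lim_{n\to\infty}\frac{\tilde\Delta_n}n=1,\qquad
\lim_{n\to\infty}\frac{\Delta_n^*}n=\min\left\{1,\ \frac12\log\frac2{1-\sqrt{1-2^{-2E}}}\right\}.$$
For $E=\infty$, the minimum is read as $1$.

*Proof:* See Appendix C. ∎

The stochastic price is $1/2$ at $E=0$, which matches the constant obtained with shared dither in [3], [4]. It reaches $1$ at $E=\frac12\log\frac43$.

### C. Output Entropy

Let $H_D(X)$ be the infimum of $H(Y)$ over all quantizers, a form of epsilon entropy [17]. Define $\Delta_H(W)=\sup\{H(Y)-H_D(X)\}$, over sources with $H_D(X)<\infty$.

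**Corollary 2.** In the setting of Theorem 3, $\frac1n\inf_W\Delta_H(W)$ tends to $\rho^*$ over all quantizers, and to $\tilde\rho$ over deterministic ones. In the setting of Theorem 5, the limits are $1/2$ and $1$.

*Proof:* Let $Y'$ be the output of any quantizer, conditionally independent of $Y$ given $X$. Then $H(Y)\le H(Y')+H(Y|Y')$ and $X\in B(Y')$. The stochastic quantizers of Appendices A and C, with $\eta_n=1/n$, are both $(L,1/n)$-local and $(2^{O(n)},0)$-local. Hence $H(Y|Y')\le\log L+O(1)$. For an $(L,0)$-local deterministic quantizer, $H(Y|Y')\le\log L$. These bounds prove achievability.

For the converse, we may assume $u=\Delta_H(W)=O(n)$. Every source supported in a ball has $H(Y)\le u$. By Markov's inequality, the set $\{y:P_Y(y)\ge2^{-u-1}\}$ has probability at least $1/(u+1)$, and its size is at most $2^{u+1}$. This is property (11) below, the only hypothesis used in the converses for $E=0$.

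For deterministic $q$, a source uniform on points of a ball with distinct images gives $\Delta_H(q)\ge\log\sup_z|q(B(z))|$. Now apply Lemma 6(a) or (13). ∎

## VI. Concluding Remarks

We have determined the worst-case cost of using a fixed quantizer in the two-stage code described by $G^\delta_{D,\epsilon}$. Per letter, private randomness saves at most half of this cost in the settings considered. The saving disappears when the extra overflow probability must decay quickly enough.

Our quantizers come from random coding, and we make no claim about their complexity. The second-order term of the price remains open.

## Appendix A: Achievability Part of Theorem 3

In the appendices, $x,y,z$ denote sequences. We use the standard estimates for type classes [18]. The notation $a\lesssim b$ means $a\le(n+1)^Cb$, with $C$ depending only on the alphabets. A binomial or Poisson variable $J$ with mean $\mu$ satisfies
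$$\Pr\{J\le\mu/2\}\le e^{-\mu/8},\qquad\Pr\{J\ge6\mu+n^2\}\le2^{-n^2}.\tag{7}$$

**Lemma 4.** Let $\mathcal A$ be finite, and let $c:\mathcal A\times\mathcal Y\to[0,\infty)$ have a zero in each row. Suppose that $n$-types $Q_n$ converge to $Q$, and that $\mathbb E_{Q\times V}c\le D$. Then there are joint $n$-types with first marginal $Q_n$ and cost at most $D$ that converge to $Q\times V$.

*Proof:* Give $(a,b)$ the count $\lfloor n\min\{Q_n(a),Q(a)\}V(b|a)\rfloor$. Put the remainder of each row on a letter of zero cost. ∎

**Lemma 5.** Let $n$ be large, and let $T$ be a joint $n$-type of $(X,Y)$ with $\mathbb E_Td\le D$. On the type class of its $X$-marginal there exist:

- **(a)** for each $s\in[0,\infty)$, an $(L,\eta)$-local quantizer with $L\lesssim2^{n(s+\phi_s(T))}$ and $\eta\lesssim2^{-ns}$;
- **(b)** a deterministic $(L,0)$-local quantizer with $L\lesssim2^{n\phi_\infty(T)}$.

*Proof:* Let $p$ be the probability that a uniform sequence of type $T_Y$ has joint type $T$ with a given $x$ of type $T_X$. Draw $\lceil n^22^{ns}/p\rceil$ such sequences $y_j$ independently. For every $x$, every $z$, and every joint type $T'$ of $(X,Y,Z)$ extending $T$, consider these counts.

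| Indices $j$ counted | Mean |
|---|---|
| $(x,y_j)$ has type $T$ | $\ge n^22^{ns}$ |
| $(x,y_j,z)$ has type $T'$ | $\lesssim2^{n(s-I(Y;Z\mid X))}$ |
| $(y_j,z)$ has type $T'_{YZ}$ | $\lesssim2^{n(s+I(X;Y)-I(Y;Z))}$ |

There are $2^{O(n)}$ counts. By (7), some codebook makes every count of the first kind at least half its mean, and every other count at most $6\mu+n^2$, where $\mu$ is its mean. Let $W(\cdot|x)$ output $y_j$ for a uniformly chosen index of the first kind.

Call $T'$ *admissible* if $\mathbb E d(X,Z)\le D$ and $I(Y;Z|X)\le s$. Let $S_z$ contain the codewords whose joint type with $z$ is the $(Y,Z)$-marginal of an admissible $T'$. The third count and (P1) give $|S_z|\lesssim2^{n(s+\phi_s(T))}$.

Let $x\in B(z)$. If an index of the first kind has $y_j\notin S_z$, then the type of $(x,y_j,z)$ has $I(Y;Z|X)>s$. By the second count, the number of such indices is $\lesssim1$. Thus $W(S_z^c|x)\lesssim2^{-ns}$, which proves (a).

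For (b), take $s=0$, map $x$ to any codeword of the first kind, and drop the information constraint from admissibility. ∎

Suppose $E<\infty$, and put $s_n=\frac1n\log((n+1)^C/\eta_n)$, where $C$ is the constant in the bound on $\eta$ in Lemma 5(a). Then $s_n\to E$. On each type class, use the best $T$ and the better of (a) and (b). Taking the union of the lists over all type classes gives an $(L,\eta_n)$-local quantizer with
$$\frac1n\log L\le\max_{P_n}\ \min_{T:\ T_X=P_n,\ \mathbb E_Td\le D}\ \min\{\phi_\infty(T),\ s_n+\phi_{s_n}(T)\}+o(1).$$

Along any subsequence on which the maximizing types converge to some $P$, Lemma 4 and (P3) bound the upper limit by $\min\{\rho_\infty(P),E+\rho_E(P)\}$. Compactness and Lemma 2 now give the stochastic upper bound. Using only (b) gives the deterministic upper bound, and also covers $E=\infty$. ∎

## Appendix B: Converse Part of Theorem 3

We pass to subsequences freely, starting from one that attains the lower limit in question.

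Give a triple $(x,y,z)$ the *weight* $W(y|x)$. Suppose that $|S_z|\le L$ for all $z$. Among triples of a fixed joint type, those with $y\in S_z$ and $W(y|x)\le w$ have total weight at most
$$wL\,2^{n(H(Z)+H(X|Y,Z))}.\tag{8}$$
This follows by choosing $z$, then $y$, then $x$.

**Lemma 6.** Let $n$-types $P_n$ converge to $P$. Let $A_n$ be a subset of the type class of $P_n$ with $|A_n|\ge2^{n(H(P)-o(1))}$.

- **(a)** Deterministic quantizers $q_n$ satisfy $\liminf\frac1n\log\max_z|q_n(A_n\cap B(z))|\ge\rho_\infty(P)$.
- **(b)** Let $s,\gamma>0$, and let quantizers $W_n$ satisfy $W_n(y|x)\le2^{-ns}$ for $x\in A_n$. Suppose that every $P'$ supported in a ball has a set $S$ with $|S|\le L_n$ and $P'W_n(S^c)\le2^{-n(s+\gamma)}$. Then $\liminf\frac1n\log L_n\ge s+\rho_s(P)$.

*Proof:* In (a), take $W_n=q_n$ and $s=\infty$. There are polynomially many joint types, so for some $T_n$ the pairs $(x,y)$ of type $T_n$ with $x\in A_n$ have total weight at least $2^{n(H(P)-o(1))}$. Along a subsequence, $T_n\to P_{XY}$ with $\mathbb E d(X,Y)\le D$.

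Choose $P_{Z|XY}$ attaining $\phi_s(P_{XY})$. By Lemma 4, extend $T_n$ to types $T_n'\to P_{XYZ}$ with $\mathbb E_{T_n'}d(X,Z)\le D$. The triples of type $T_n'$ with $x\in A_n$ have total weight at least
$$2^{n(H(X)+H(Z|X,Y)-o(1))}.\tag{9}$$
Note that
$$H(X)+H(Z|X,Y)-H(Z)-H(X|Y,Z)=I(X;Y)-I(Y;Z)\ge\rho_s(P).\tag{10}$$

For (a), put $S_z=q_n(A_n\cap B(z))$. Every triple of positive weight in (9) has $y\in S_z$. Compare (9) with (8) for $w=1$, and use (10).

For (b), let $S_z$ be the set supplied for the uniform distribution on those $x$ whose joint type with $z$ is the $(X,Z)$-marginal of $T_n'$. The triples with $y\notin S_z$ have total weight at most $2^{n(H(X,Z)-s-\gamma+o(1))}$. This is negligible compared with (9), because
$$H(X)+H(Z|X,Y)=H(X,Z)-I(Y;Z|X)\ge H(X,Z)-s.$$
Compare (9) with (8) for $w=2^{-ns}$, and use (10). ∎

**Deterministic quantizers.** Apply Theorem 1 and Lemma 6(a) with $A_n$ the whole type class.

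For the remaining cases, let $W=W_n$ be arbitrary quantizers, put $L=2^{\Delta(W)}$, and suppose $\frac1n\log L\to r<\infty$. Fix $P$ and types $P_n\to P$.

**Stochastic quantizers, $E>0$.** Fix a finite $s\in(0,E)$ and suppose $r<\rho_\infty(P)$. We show that $r\ge s+\rho_s(P)$. Letting $s\uparrow E$ and using (P2) then finishes this case. For $E=\infty$, the bound on $r$ gives a contradiction, so $r\ge\rho_\infty(P)$.

Let $m(x)=\max_yW(y|x)$. Partition the type class of $P_n$ into a bottom class $\{m\le2^{-ns}\}$ and the slices
$$\{w/2<m\le w\},\qquad w=2^{j-ns},\quad1\le j\le\lceil ns\rceil.$$
Let $A_n$ be the largest class, and let $w\ge2^{-ns}$ be its upper bound on $m$. Let $Q$ be uniform on $A_n$.

Counting joint types shows that any ball contains at most $2^{n(H(P)-R(P,D)+o(1))}$ sequences of type $P_n$. Therefore
$$QW(S)\le wL\,2^{-n(R(P,D)-o(1))}\qquad\text{whenever }|S|\le L.$$
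We have $r<R(P,D)$ by (P1), and $s<E$. So (2) yields a $\gamma>0$ with the following property for large $n$: every $P'$ supported in a ball has a set $S$ with
$$|S|\le L,\qquad P'W(S^c)\le w\,2^{-n\gamma}.$$

Suppose that $A_n$ is a slice for infinitely many $n$. Let $q(x)$ maximize $W(\cdot|x)$. For a given $z$, let $P'$ be uniform on $N=|q(A_n\cap B(z))|$ points of $A_n\cap B(z)$ with distinct images. Then
$$P'W(S^c)\ge(1-L/N)\,w/2,$$
so $L\ge N/2$ for large $n$. Lemma 6(a) gives $r\ge\rho_\infty(P)$, a contradiction.

Hence $A_n$ is eventually the bottom class, and Lemma 6(b) gives $r\ge s+\rho_s(P)$.

**Stochastic quantizers, $E=0$.** We use only the following consequence of (3), with a uniform $o(n)$:
$$\text{every }P'\text{ supported in a ball has a set }S\text{ with }|S|\le L\text{ and }P'W(S)\ge2^{-o(n)}.\tag{11}$$

Choose $P_{Z|X}$ attaining the outer maximum in (6). By Lemma 4, approximate $P\times P_{Z|X}$ by joint types of distortion at most $D$. For each $z$ of the appropriate type, apply (11) to the uniform distribution on the corresponding conditional type class of $x$. Call the resulting set $S_z$.

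For some joint type of $(X,Y,Z)$, the triples with $y\in S_z$ then have weight at least $2^{n(H(X,Z)-o(1))}$. Pass to a limiting distribution. It satisfies $\mathbb E d(X,Y)\le D$.

All triples of that type together weigh at most $2^{n(H(X)+H(Z|X,Y)+o(1))}$. This forces $I(Y;Z|X)=0$. Finally, (8) with $w=1$ and (6) give
$$r\ge H(X|Z)-H(X|Y,Z)=I(X;Y|Z)\ge\rho_0(P).\qquad∎$$

## Appendix C: Proof of Theorem 5

Rescale so that the balls have radius one and volume $v$. Write $B(a,t)$ for the ball of radius $t$ around $a$, and write $|\cdot|$ also for volume. For $0<c<1$, a cap $\{u:\|u\|\le1,\ u_1\ge c\}$ has volume between
$$\frac{1-c}{2n}\,v(1-c^2)^{n/2}\quad\text{and}\quad v(1-c^2)^{n/2}.\tag{12}$$
Indeed, the cap contains the cone over its base, and it lies in a ball of radius $\sqrt{1-c^2}$.

**Achievability.** Suppose $E<\infty$, and fix $c$ with $\sqrt{1-2^{-2E}}<c<1$. Put
$$\kappa=(1-c^2)^{-n/2},\qquad t_c=(1+2/n)\sqrt{2+2c}.$$
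Take a Poisson process of intensity $\kappa/v$ on $\mathbb R^n/10\mathbb Z^n$ and extend it periodically. Every point of $\mathbb R^n$ is within $1/n$ of the grid $n^{-2}\mathbb Z^n$.

Up to periods, there are $2^{O(n\log n)}$ pairs of grid points $a,b$ with $\|a-b\|\le1+2/n$. By (7) and (12), for large $n$ some realization satisfies the following for all such pairs:

1. $B(a,1-1/n)$ contains at least $\kappa/8$ points.
2. At most $6+n^2$ of these points satisfy $\langle y-a,a-b\rangle>c\|a-b\|$.
3. $B(b,t)$ contains at most $6\kappa t^n+n^2$ points, for both $t=t_c$ and $t=t_1$.

Given $x$, round it to a nearest grid point $a$ and output a uniformly chosen point from item 1. This is a quantizer. Given $z$, round it to $b$ and let $S_z$ be the set of points in $B(b,t_c)$.

If $x\in B(z)$, every possible output not counted in item 2 satisfies
$$\|y-b\|^2=\|y-a\|^2+\|a-b\|^2+2\langle y-a,a-b\rangle\le t_c^2.$$
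The remaining outputs have probability $O(n^2/\kappa)$, which is at most $\eta_n$ for large $n$. So the quantizer is $(L,\eta_n)$-local with
$$L=O(\kappa t_c^n)=O\big((2/(1-c))^{n/2}\big).$$
It is also $(2^{O(n)},0)$-local, since all outputs lie in $B(b,t_1)$. Apply Lemma 2 and let $c\downarrow\sqrt{1-2^{-2E}}$.

For a deterministic quantizer, take $\kappa=n^2$, omit item 2, and output a fixed point from item 1. The result is $(O(n^22^n),0)$-local. This gives the upper bound $1$ for every $E$.

**Converse for deterministic quantizers.** Let $\Omega$ be a cube, and let $\Omega^+$ be the cube obtained by moving each face outward by one. Take $\Omega$ so large that $|\Omega^+|\le2|\Omega|$.

Let $A\subseteq\Omega$ be Borel with $|A|\ge|\Omega|/2$, and let $A_y=A\cap q^{-1}(y)$. If $x\in A_y$, then $x\in B(2x-y)$. The sets $2A_y-y$ lie in $\Omega^+$, and their volumes sum to $2^n|A|$. Averaging over $z\in\Omega^+$ gives
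$$\sup_z|q(A\cap B(z))|\ge2^{n-2}.\tag{13}$$
As in Theorem 1, it follows that $\tilde\Delta_n\ge n-O(1)$.

**Converse for stochastic quantizers.** Let $L=2^{\Delta(W)}<\infty$. Below, $S_z$ is a set supplied for the uniform distribution on $B(z)$. It can be chosen measurably, because there are only countably many finite sets of outputs. We integrate triples with $\|x-z\|\le1$ against the measure $W(y|x)\,dx\,dz$, and we use the identity
$$4\left\|x-\tfrac{y+z}2\right\|^2=\|y-x\|^2+\|z-x\|^2+2\langle y-x,z-x\rangle.\tag{14}$$

*Case $E=0$.* Fix $\gamma\in(0,1)$ and restrict to $z\in\Omega$. By (11), the triples with $y\in S_z$ have measure at least $2^{-o(n)}v|\Omega|$. By (12), those with $\langle y-x,z-x\rangle>\gamma$ have measure at most $v|\Omega^+|(1-\gamma^2)^{n/2}$, which is negligible.

For the other triples, (14) puts $x$ within $\sqrt{(1+\gamma)/2}$ of $(y+z)/2$. Their measure is therefore at most $Lv|\Omega|((1+\gamma)/2)^{n/2}$. Letting $\gamma\downarrow0$ gives $\liminf\frac1n\log L\ge\frac12$.

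*Case $E>0$.* Fix $0<s<\min\{E,\frac12\log\frac43\}$. Put $w=2^{-ns}$ and $c=\sqrt{1-2^{-2s}}<1/2$.

In (2), take $Q$ uniform on a cube of volume $V$. Then $QW(S)\le Lv/V$, which is arbitrarily small. Hence, for some $\gamma>0$ and all large $n$, every $P'$ supported in a ball has a set $S$ with $|S|\le L$ and $P'W(S^c)\le w2^{-n\gamma}$.

Let $m(x)=\max_yW(y|x)$. Suppose first that $m>w$ on at least half of $\Omega$. Let $q(x)$ maximize $W(\cdot|x)$. By (13), some ball contains $2^{n-2}$ points with $m>w$ and distinct images. Taking $P'$ uniform on them gives $L\ge2^{n-3}$ for large $n$.

Otherwise, $A=\{x\in\Omega:m(x)\le w\}$ has volume at least $|\Omega|/2$. Consider the triples with
$$x\in A,\qquad\langle y-x,z-x\rangle\le-c\|y-x\|.$$
By (12), their measure is at least $|A|vw(1-c)/(2n)$. Those with $y\notin S_z$ have measure at most $|\Omega^+|vw2^{-n\gamma}$, which is negligible.

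Write $\alpha=\|y-x\|\in[0,1]$. Since $c\le1/2$, the right side of (14) is at most $\alpha^2+1-2c\alpha\le2-2c$. Hence the triples with $y\in S_z$ have measure at most
$$|\Omega^+|\,Lwv\,\big((1-c)/2\big)^{n/2}.$$
Comparing the bounds gives, for large $n$,
$$L\ge\frac{1-c}{16n}\left(\frac2{1-c}\right)^{n/2}.$$

In both alternatives, $\liminf\frac1n\log L\ge\frac12\log\frac2{1-c}$. Letting $s\uparrow\min\{E,\frac12\log\frac43\}$ completes the proof. ∎
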